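\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of an Unknown Horizon in Online Convex Optimization\\ with Long-term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-term constraints were introduced to spare an online learner expensive projections. Jenatton, Huang and Archambeau showed that sublinear regret and violation remain attainable when the number of rounds is unknown. We ask how early the learner must be told the number of rounds if the long-term constraints are to hold \emph{exactly}. For affine constraints, at most $T$ rounds, $P$ projections and $W$ rounds of notice, we prove that the dimension-free minimax regret is
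\[
\Theta\Big(\sqrt T+\frac TP+\min\Big\{\frac{T}{\sqrt P},\,\frac{T^2}{P^2W}\Big\}\Big).
\]
Thus $O(\sqrt T)$ regret takes $\Theta(T)$ projections without notice, $\Theta(T^{3/4})$ if the learner is only told that the current round is the last, and $\Theta(\sqrt T)$ if the horizon is known. The same formula holds with $P^2$ linear optimizations in place of $P$ projections. For strongly convex losses, one round of notice lowers the cost of logarithmic regret from $\Theta(T/\log T)$ to $\Theta(\sqrt T)$ projections. No Slater condition or error bound is assumed, and the lower bounds cover randomized learners.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner commits to vectors $x_1,x_2,\dots$ and discovers a convex loss $f_t$ after each commitment. After $\tau$ rounds it is compared with the points $u$ of a convex set $\X$ through
\[
\Reg_\tau(u)\triangleq\sum_{t=1}^\tau\big(f_t(x_t)-f_t(u)\big).
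\]
Projected gradient descent has regret $O(\sqrt T)$ over $T$ rounds~\cite{Zink}, at the cost of one projection onto $\X$ per round. It hardly matters here whether $T$ is known, since decreasing step sizes lose only a constant factor.

To avoid projections, Mahdavi et al.~\cite{MJY} asked only that the constraints defining $\X$ hold when summed over the rounds. Jenatton et al.~\cite{JHA} removed the horizon from this approach and obtained regret $O(T^{\max\{\beta,1-\beta\}})$ with cumulative violation $O(T^{1-\beta/2})$. Later methods combine $O(\sqrt T)$ regret with violation $O(\sqrt T\log T)$~\cite{SV}, or $O(1)$ under Slater's condition~\cite{YN}.

The problem posed in \cite[Section~2.2]{JHA}, however, asks for no cumulative violation at all. Corollary~1 of \cite{JHA} achieves this by tightening the constraints by an amount that depends on $T$, so the horizon returns at exactly this point. Tightening also needs a strictly feasible point, as does the stronger guarantee of~\cite{HA}. There is no such point for the doubly-stochastic matrices of \cite{JHA}, nor for an advertising budget that must be spent in full. This raises the question of whether exact long-term feasibility requires knowing the horizon and, if so, how long in advance.

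Since projecting in every round always works, the answer has to be measured in accesses to $\X$. Projection-free learning does this when \emph{every play} must be feasible. With $T$ linear optimizations over $\X$, regret $O(T^{3/4})$ is attainable~\cite{HK,GK}, and this rate was recently shown to be optimal in high dimension~\cite{Agg,MS,WGKT}. More generally, Aggarwal~\cite{Agg} proved that the minimax regret with $Q$ calls is $\Theta(\sqrt T+T/Q^{1/4})$. Offline optimization is cheaper. By querying subgradients outside $\X$, Thekumparampil et al.~\cite{TJNO} reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ projections or $O(1/\varepsilon^2)$ linear optimizations. Asgari and Neely~\cite{AN} obtain the second bound by a regret argument that comes close to one corner of our result, namely $T$ linear optimizations with a known horizon.

\medskip\noindent\textbf{Contributions:} We determine, up to universal constants, the minimax regret under exact affine long-term constraints, for every oracle budget and every amount of notice. With a known horizon, long-term constraints reduce the required number of oracle calls to its square root. Without notice they save nothing, so no doubling trick can exist. For instance, with $T$ linear optimizations the optimal regret is of order $T^{3/4}$ up to $T^{1/4}$ rounds of notice, then $T/W$, and finally $\sqrt T$. For strongly convex losses we find a threshold in the notice at which the regret drops by a polynomial factor. To our knowledge, neither this dependence on the notice nor the projection lower bounds were known.

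\section{Exact Long-term Constraints with Advance Notice}

\subsection{Preliminaries}

Norms are Euclidean, $[a]_+\triangleq\max\{a,0\}$, and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. Let $\B\subset\mathbb R^d$ be the centered ball of radius $R$. Affine functions $g_1,\dots,g_m$ define a nonempty set
\[
\X\triangleq\{x: g(x)\le0\}\subseteq\B,\qquad g\triangleq\max_jg_j .
\]
The learner plays in $2\B$, which leaves room to compensate for earlier violations. On $2\B$, the losses have subgradients of norm at most $G$ and are $\sigma$-strongly convex, where $\sigma=0$ means convex.

We rescale so that $R=G=1$. Regret bounds are to be multiplied by $RG$ in the original units. We take $\sigma\le1/4$, which is no restriction for upper bounds because a modulus can always be decreased.

The learner does not know $\X$, and reaches it in one of two ways.
\begin{itemize}
\item \emph{Projections.} It may ask for $\Pi_\X(v)$ at $P$ points $v$ in total. As in \cite{JHA}, it also sees $g(x_t)$ and a subgradient of $g$ at $x_t$ after every play, free of charge.
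\item \emph{Linear optimization.} It may ask for a maximizer of $\ip c\cdot$ over $\X$ for $P^2$ vectors $c$ in total.
\end{itemize}
Queries and their timing may be adaptive and randomized. The whole function $f_t$ is revealed after round $t$. Our algorithms use only one subgradient $\nabla f_t(x_t)$ per round and ignore the feedback on $g$.

\subsection{Problem Statement}

The learner knows integers $T\ge2$, $1\le P\le T$ and $0\le W\le T$. The adversary fixes in advance the constraints, the oracle, the losses and the true horizon $\tau\le T$. \emph{The value of $\tau$ is announced after round $[\tau-W]_+$.} Hence $W=0$ is an unknown horizon, $W=T$ is a known horizon, and $W=1$ means that the last round is flagged just before it is played.

Write $S_t\triangleq\sum_{s\le t}x_s$. A learner is \emph{admissible} if, on every instance and for every value of its random seed,
\begin{equation}\label{eq:ltc}
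\max_j\sum_{t=1}^\tau g_j(x_t)\le0,\qquad\text{or equivalently}\qquad S_\tau/\tau\in\X .
\end{equation}
The \emph{minimax regret} is the smallest worst-case value of $\E\max_{u\in\X}\Reg_\tau(u)$ among admissible learners, with a supremum taken over the dimension $d$. Our lower bounds use polytopes. Our upper bounds hold for every compact convex $\X\subseteq\B$, with the second form of~\eqref{eq:ltc}.

\section{Optimal Online Algorithms based on a Bounded Debt}

We split the decision into a fast variable $w\in\B$, which follows the losses, and a slow \emph{anchor} $z\in\X$. They are coupled through an augmented Lagrangian, as in the online alternating direction method~\cite{WB}; related splittings appear in \cite{TJNO,AN}. The anchor is computed by optimistic follow-the-regularized-leader~\cite{RS} with proximal regularizers~\cite{McM}.

The multiplier is proportional to the \emph{debt} $\Delta_t$, the accumulated difference between plays and anchors. We confine the debt to a ball of radius $V$. Whatever is clipped from the debt is also removed from the play, so the debt remains an exact account and can be settled in $V$ rounds.

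Call $z\in\X$ an \emph{$\epsilon$-projection} of $v$ if $\ip{v-z}{u-z}\le\epsilon$ for all $u\in\X$. An exact projection has $\epsilon=0$. Fix an integer $V\ge1$, inverse step sizes $0<\Gamma_0\le\Gamma_1\le\cdots$, and blocks $I_b=\{t_{b-1}+1,\dots,t_b\}$ of lengths $B_b$, with $t_0=0$. Put $\rho_b\triangleq B_b/V$. The algorithm is as follows.
\begin{itemize}
\item Initialize $w_1=\Delta_0=\zeta_0=0$.
\item For $b=1,2,\dots$:
\begin{itemize}
\item Set $h_b=\rho_b\Delta_{t_{b-1}}$, and let $z_b$ be an $\epsilon_b$-projection of $(\zeta_{b-1}+h_b)/\Gamma_{t_{b-1}}$.
\item For $t\in I_b$, set $r_t=w_t-z_b$ and
\begin{align*}
\Delta_t&=\Pi_{V\B}(\Delta_{t-1}+r_t), & \text{play }\ x_t&=z_b+\Delta_t-\Delta_{t-1},\\
p_t&=\Delta_t/V+\rho_br_t, & w_{t+1}&=\Pi_\B\big(w_t-(\nabla f_t(x_t)+p_t)/\Gamma_t\big).
\end{align*}
\item Set $q_b=\sum_{t\in I_b}p_t$ and $\zeta_b=\zeta_{b-1}+q_b+(\Gamma_{t_b}-\Gamma_{t_{b-1}})z_b$.
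\end{itemize}
\item \emph{Settlement.} Let $L=\min\{V,\tau\}$. In each of the last $L$ rounds, play $z_1-\Delta_{\tau-L}/L$ instead.
\end{itemize}
Settlement is possible whenever $V\le W$. When the notice is too short to help, we use a standard blocked method, which we call the \emph{feasible variant}. It plays $x_t=z_b$ throughout $I_b$, and computes $z_b$ and $\zeta_b$ as above with $h_b=0$ and $q_b=-\sum_{t\in I_b}\nabla f_t(z_b)$.

\subsection{Main Results}

The analysis of the debt algorithm needs two conditions, for every block $b$:
\begin{itemize}
\item[\textbf{(C1):}] $B_b\ge V$.
\item[\textbf{(C2):}] $\Gamma_{t_{b-1}}\ge8B_b^2/V$.
\end{itemize}
Condition \textbf{C2} is the source of the trade-off: long blocks and a small debt limit force small steps. The choices in Table~\ref{tab:params} turn out to be optimal among all learners.

\begin{theorem}\label{thm:convex}
Let $\sigma=0$. With $P$ projections, and likewise with $P^2$ linear optimizations, the minimax regret is within universal constant factors of
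\[
\Psi(T,P,W)\triangleq\sqrt T+\frac TP+\min\Big\{\frac T{\sqrt P},\,\frac{T^2}{P^2W}\Big\},
\]
where $1/0=\infty$. The upper bounds are attained by deterministic algorithms.
\end{theorem}

In particular, the following budgets are necessary and sufficient, up to constants, for regret $O(\sqrt T)$.
\begin{center}
\begin{tabular}{l|c|c|c}
 & $W=0$ & $1\le W\le\sqrt T$ & $W\ge\sqrt T$\\\hline\hline
Projections & $T$ & $T^{3/4}/\sqrt W$ & $\sqrt T$\\
Linear optimizations & $T^2$ & $T^{3/2}/W$ & $T$
\end{tabular}
\end{center}
For strongly convex losses, the whole transition takes place within a constant factor in $W$.

\begin{theorem}\label{thm:strong}
Let $0<\sigma\le1/4$. With $P$ projections, the minimax regret is, up to factors depending only on $\sigma$,
\[
\log T+\frac TP\quad\text{if }\ W\le10^{-5}\,\frac T{P^2},
\qquad\qquad
\log T+\frac T{P^2}\quad\text{if }\ W\ge\frac{512}\sigma\,\frac T{P^2}.
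\]
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & & Convex ($\sigma=0$) & Strongly convex ($\sigma>0$)\\\hline\hline
 & $V$ & $\min\{W,B\}$ & $\lceil512T/(\sigma P^2)\rceil$\\
Debt algorithm & $B_b$ & $B$ & $V\lceil\sigma b/256\rceil$\\
 & $\Gamma_t$ & $8B^2/V+\sqrt T$ & $17V+\sigma t/4$\\\hline
Feasible variant & $B_b$ & $B$ & $\lceil2Tb/P^2\rceil$\\
 & $\Gamma_t$ & $B\sqrt P$ & $1+\sigma t$
\end{tabular}
\caption{Parameters, with $B\triangleq\lceil T/P\rceil$. In all four cases $t_P\ge T$, so at most $P$ anchors are computed.}
\label{tab:params}
\end{table}

\subsection{Analysis and Proofs: Upper Bounds}

Write $\gamma_t\triangleq\Gamma_t-\Gamma_{t-1}$, and let $b(t)$ be the block containing round $t$. We start with the bookkeeping.

\begin{lemma}[Debt]\label{lem:debt}
In a round $t$ before settlement, the vector $o_t\triangleq w_t-x_t$ satisfies
\begin{equation}\label{eq:debt}
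\ip{o_t}{\Delta_t}=V\|o_t\|,\qquad\|o_t\|^2+\|\Delta_t-\Delta_{t-1}\|^2\le\|r_t\|^2 .
\end{equation}
All plays lie in $2\B$, condition \eqref{eq:ltc} holds, and settlement adds at most $3V$ to the regret.
\end{lemma}
\begin{proof}
We have $o_t=\Delta_{t-1}+r_t-\Delta_t$. Either this is zero, or $\|\Delta_t\|=V$ and it is a positive multiple of $\Delta_t$. This gives the equality, and also $\ip{o_t}{\Delta_t-\Delta_{t-1}}\ge0$ because $\|\Delta_{t-1}\|\le V$. Since $r_t=o_t+(\Delta_t-\Delta_{t-1})$, the inequality follows.

The same sign condition reads $\ip{w_t-x_t}{x_t-z_{b(t)}}\ge0$. So $x_t$ lies in the ball with diameter $[w_t,z_{b(t)}]$, which is inside $2\B$. Settlement plays lie in $2\B$ because either $L=V$ or $\Delta_{\tau-L}=0$. Each adds at most $\|x_t-u\|\le3$ to the regret. Finally, the debts telescope, so $S_\tau=\sum_{t\le\tau-L}z_{b(t)}+Lz_1\in\tau\X$.
\end{proof}

\begin{lemma}[Anchors]\label{lem:anchor}
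For arbitrary vectors $q_a,h_a$, every $b$ and every $u\in\X$,
\[
\sum_{a\le b}\ip{q_a}{u-z_a}\le\frac{\Gamma_0}2+\sum_{t\le t_b}\frac{\gamma_t}2\|u-z_{b(t)}\|^2+\sum_{a\le b}\Big[\epsilon_a\Gamma_{t_{a-1}}+\frac{\|q_a-h_a\|^2}{2\Gamma_{t_a}}\Big].
\]
\end{lemma}
\begin{proof}
The quadratic
\[
\Phi_b(z)\triangleq\sum_{a\le b}\ip{q_a}{z-z_a}-\frac{\Gamma_0}2\|z\|^2-\sum_{t\le t_b}\frac{\gamma_t}2\|z-z_{b(t)}\|^2
\]
has Hessian $-\Gamma_{t_b}I$. It satisfies $\Phi_b(z_b)=\Phi_{b-1}(z_b)$ and
\[
\nabla\Phi_b(z_b)=(\zeta_{b-1}+h_b-\Gamma_{t_{b-1}}z_b)+(q_b-h_b).
\]
Expand around $z_b$ and use the definition of an $\epsilon_b$-projection. For $z\in\X$ this gives
\[
\Phi_b(z)\le\Phi_{b-1}(z_b)+\epsilon_b\Gamma_{t_{b-1}}+\ip{q_b-h_b}{z-z_b}-\frac{\Gamma_{t_b}}2\|z-z_b\|^2 .
\]
Hence $\max_\X\Phi_b\le\max_\X\Phi_{b-1}+\epsilon_b\Gamma_{t_{b-1}}+\|q_b-h_b\|^2/(2\Gamma_{t_b})$. The claim follows from $\Phi_0\le0$ and $\|u\|\le1$.
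\end{proof}

In the next lemma, the multiplier pays for the clipping, and the quadratic penalty pays for updating the anchor rarely.

\begin{lemma}[Regret]\label{lem:regret}
Assume \textbf{C1} and \textbf{C2}. For every round $n\in I_b$ before settlement and every $u\in\X$,
\[
\Reg_n(u)\le\Gamma_0+4\sum_{t\le t_b}\Big(\Big[\gamma_t-\frac\sigma4\Big]_++\frac1{\Gamma_t}\Big)+\sum_{a\le b}\epsilon_a\Gamma_{t_{a-1}} .
\]
\end{lemma}
\begin{proof}
We may assume $n=t_b$. Otherwise, continue the run to the end of the block, without settlement, on the losses $\frac\sigma2\|\cdot-u\|^2$. These satisfy our assumptions and cannot decrease the regret against $u$.

In round $t$, write $z=z_{b(t)}$, $\rho=\rho_{b(t)}$, $c_t=\nabla f_t(x_t)$ and $A_t\triangleq\|w_t-u\|^2+\|z-u\|^2\le8$. By \eqref{eq:debt}, $A_t\le4\|x_t-u\|^2+2\|r_t\|^2$. Strong convexity gives
\begin{align}
f_t(x_t)-f_t(u)&\le\ip{c_t}{w_t-u}+\|o_t\|-\tfrac\sigma2\|x_t-u\|^2\nonumber\\
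&\le\ip{c_t+p_t}{w_t-u}+\ip{p_t}{u-z}+\big(\|o_t\|-\ip{p_t}{r_t}\big)-\tfrac\sigma8A_t+\tfrac\sigma4\|r_t\|^2.\label{eq:split}
\end{align}
We sum over $t\le t_b$ and put $H\triangleq\sum_t\rho_{b(t)}\|r_t\|^2$.

\emph{First term.} We have $\|c_t+p_t\|^2\le8+2\rho^2\|r_t\|^2$, and $\rho/\Gamma_t\le1/8$ by \textbf{C2}. Since $\Pi_\B$ is nonexpansive,
\[
\ip{c_t+p_t}{w_t-u}\le\frac{\Gamma_t}2\big(\|w_t-u\|^2-\|w_{t+1}-u\|^2\big)+\frac4{\Gamma_t}+\frac\rho8\|r_t\|^2 .
\]
The sum is at most $\frac{\Gamma_0}2+\sum_t\big(\frac{\gamma_t}2\|w_t-u\|^2+\frac4{\Gamma_t}\big)+\frac H8$.

\emph{Second term.} Its sum is the left-hand side of Lemma~\ref{lem:anchor}. By \eqref{eq:debt}, $\|\Delta_t-\Delta_{t_{a-1}}\|\le\sum_{s\in I_a}\|r_s\|$ for $t\in I_a$. Hence $\|q_a-h_a\|\le2\rho_a\sum_{s\in I_a}\|r_s\|$. By Cauchy--Schwarz and \textbf{C2},
\[
\sum_a\frac{\|q_a-h_a\|^2}{2\Gamma_{t_a}}\le\sum_a\frac{4\rho_a^2B_a}{16\rho_aB_a}\sum_{s\in I_a}\|r_s\|^2=\frac H4 .
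\]

\emph{Third term.} Again by \eqref{eq:debt},
\[
\ip{p_t}{r_t}=\rho\|r_t\|^2+\|o_t\|+\frac{\ip{\Delta_t}{\Delta_t-\Delta_{t-1}}}V
\ge\rho\|r_t\|^2+\|o_t\|+\frac{\|\Delta_t\|^2-\|\Delta_{t-1}\|^2}{2V}.
\]
So the third term sums to at most $-H$.

The last term of \eqref{eq:split} sums to at most $H/4$ by \textbf{C1}. The total coefficient of $H$ is therefore negative. The distance terms add up to $\sum_t\frac12(\gamma_t-\frac\sigma4)A_t\le4\sum_t[\gamma_t-\frac\sigma4]_+$.
\end{proof}

For linear optimization we use Theorem~2 of \cite{Jaggi}. It states that for a convex function with curvature constant $C_f$, one of the first $\ell\ge2$ Frank--Wolfe iterates has duality gap at most $27C_f/(4(\ell+2))$. For $\frac12\|\cdot-v\|^2$ on $\X$ we have $C_f\le4$, and a point with gap $\epsilon$ is an $\epsilon$-projection. Finding a starting point and evaluating all gaps takes $\ell+2$ calls. Hence
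\begin{equation}\label{eq:fw}
\text{$k\ge4$ linear optimizations produce a $(27/k)$-projection of any point.}
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:convex}]
If $P\le3$, repeating one feasible point has regret at most $2T=O(\Psi)$. Otherwise either oracle provides $P$ anchors with $\epsilon_b\le27/P$, by \eqref{eq:fw}. Note that $B\le2T/P$.

For the feasible variant, incomplete blocks are handled as in Lemma~\ref{lem:regret}. Convexity and Lemma~\ref{lem:anchor} with $\|q_b\|\le B$ give regret at most $28B\sqrt P=O(T/\sqrt P)$.

If $W\ge1$, the debt algorithm satisfies \textbf{C1} and \textbf{C2}. Lemmas~\ref{lem:debt} and~\ref{lem:regret} bound its regret by
\[
28\big(8B^2/V+\sqrt T\big)+8\sqrt T+3V=O\Big(\sqrt T+\frac TP+\frac{T^2}{P^2W}\Big).
\]
The better of the two bounds is $O(\Psi)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:strong}]
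Here $\epsilon_b=0$. For the feasible variant, strong convexity cancels the distance terms of Lemma~\ref{lem:anchor}. Also $t_b\ge\max\{b,Tb^2/P^2\}$ and $B_b^2\le8T^2b^2/P^4+2$. The regret is thus at most
\[
\frac12+\frac1\sigma\sum_{b\le P}\Big(\frac{4T}{P^2}+\frac1b\Big)=O\Big(\frac{T/P+\log T}\sigma\Big).
\]

In the second regime, $V\le W$ because $W$ is an integer. Condition \textbf{C1} is clear. We have $t_{b-1}\ge\frac{V\sigma}{256}\cdot\frac{b(b-1)}2\ge\frac{V\sigma(b^2-1)}{1024}$, so
\[
\Gamma_{t_{b-1}}\ge16V+\frac{V\sigma^2b^2}{4096}\ge\frac{8B_b^2}V,
\]
which is \textbf{C2}. The two conditions imply $\sum_{t\in I_b}1/\Gamma_t\le1/8$, so completing the last block costs at most $1/2$ in Lemma~\ref{lem:regret}. With settlement, the regret is at most
\begin{equation}\label{eq:strongbound}
20V+1+\frac{16}\sigma(1+\log\tau),
\end{equation}
which is of the claimed order.
\end{proof}

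\subsection{Analysis and Proofs: Lower Bounds}

The notice enters the lower bounds only through the following observation.

\begin{lemma}[Notice limits the debt]\label{lem:notice}
In every run of an admissible learner with $\tau=T$, we have $\dist(S_t,t\X)\le3W$ for all $1\le t\le T$.
\end{lemma}
\begin{proof}
Change the horizon to $\tau'=\min\{t+W,T\}$ and keep everything else. The first $t$ plays are unaffected. In the new run $S_{\tau'}=\tau'z$ for some $z\in\X$, so $\|S_t-tz\|=\|\sum_{t<s\le\tau'}(x_s-z)\|\le3W$.
\end{proof}

\paragraph{Phases and epochs.}
From now on $\tau=T$. Suppose $P\le T/4$, and let $M$ be the power of two with $2P\le M<4P$. Put $n=\lfloor T/M\rfloor\ge T/(8P)$. The first $T_0=T-Mn$ rounds form phase $0$ and have zero loss. They are followed by phases $1,\dots,M$ of $n$ rounds each. A phase begins immediately after the feedback of the preceding round.

For a power of two $J\le M$, we group phases $1,\dots,M$ into $J$ \emph{epochs} $E_1,\dots,E_J$ of $k=M/J$ consecutive phases. Epoch $j$ ends at round $T_j=T_0+jkn$.

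\paragraph{Hidden vectors.}
We randomize the directions of the instance, as is customary in oracle lower bounds~\cite{WS}. Each \emph{hidden vector} has its own group of $N$ coordinates, and is an independent, uniformly random standard basis vector of that group. The hidden vectors are therefore orthonormal.

We compare the true run with a \emph{simulated run} that has the same seed. In it, the random variables are disclosed gradually, and all feedback is computed from the disclosed ones. We may assume that the learner respects its budget and plays in $2\B$ whatever feedback it gets. Given the past of the simulated run, the undisclosed variables keep their original joint law.

Fix $\kappa>0$. Consider the plays, the answers to projection queries and the normalized nonzero linear queries of the simulated run. Let $\mathcal E$ be the event that each of them has inner product at most $\kappa$, in absolute value, with every hidden vector that is undisclosed when it is produced. A vector of norm at most $2$ has at most $4/\kappa^2$ coordinates of absolute value above $\kappa$. By a union bound, $\Pr(\mathcal E)\to1$ as $N\to\infty$, uniformly over learners.

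In both constructions the two runs will coincide on $\mathcal E$. The complement is negligible because $|\Reg_T(u)|\le3T$. We write $o(1)$ for terms that become arbitrarily small, for fixed $T$, on taking $K$ large (in Lemma~\ref{lem:loo}), then $\kappa$ small, then $N$ large.

\medskip
In the first construction, each phase rewards a new direction, which the constraints leave open or close at random. Ignoring an open direction causes regret. Following a closed one creates a debt that is costly to repay. A chain of constraints in the style of Nemirovski and Yudin~\cite{NY} keeps the subgradients of $g$ from telling the two cases apart.

\begin{lemma}[Projections]\label{lem:proj}
Let $0<D\le(2M)^{-1/2}$. There is a random instance with convex losses and a point $u\in\X$ with $\|u\|^2\le2MD^2$ such that every admissible learner with $P$ projections has
\[
\E\,\Reg_T(u)\ge\frac{nD\sqrt{MJ}}{12}-2(J-1)W-o(1).
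\]
\end{lemma}
\begin{proof}
\emph{Instance.} Phase $i\ge1$ has hidden vectors $e_i,y_{i,1},\dots,y_{i,n}$ and an independent fair bit $\xi_i$. We call it \emph{closed} if $\xi_i=0$.

The fixed constraints bound the $\ell_1$ norm of the group of each $e_i$ by $D$, and that of the group of each $y_{i,s}$ by $D/\sqrt n$. They imply $\|x\|^2\le2MD^2\le1$. We also include the constant function $0$ among them. The random constraints are
\begin{align*}
g_{i,s}(x)&=\ip{e_i}x/\sqrt n-\ip{y_{i,s}}x-3s\kappa &&\text{for all $i$ and $1\le s\le n$},\\
g_{i,n+1}(x)&=\ip{e_i}x/\sqrt n-3(n+1)\kappa &&\text{for closed $i$ only}.
\end{align*}
Both the origin and $u=D\sum_i\xi_i\big(e_i+n^{-1/2}\sum_sy_{i,s}\big)$ are feasible. With $\lambda=1/(3\sqrt k)$, the loss during phase $i\in E_j$ is
\[
f_t(x)=\lambda\Big([D-\ip{e_i}x]_++2\sum_{l\in E_j,\ l\le i}[-\ip{e_l}x]_+\Big).
\]
Its subgradients have norm at most $3\lambda\sqrt k=1$.

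\emph{Simulated run.} Disclose $e_i$ when phase $i$ begins, and $y_{i,s}$ right after the $s$-th play of that phase. Disclose all remaining variables of the phase, including $\xi_i$, when the learner first requests a projection during the phase, or else when the phase ends. Projections and feedback on $g$ are computed from the fixed constraints and those whose variables are all disclosed. The constraint $g_{i,n+1}$ counts as depending on $\xi_i$. Ties between subgradients are broken by a fixed order of the constraint labels.

We check that this feedback is correct on $\mathcal E$. Constraints of later phases are at most $-\kappa$ at every play and at every simulated projection. A simulated projection therefore lies in $\X$. Being the projection onto a superset of $\X$, it is the true projection.

Constraints of later phases also cannot attain $g\ge0$ at a play. Now let $x$ be the $s$-th play of phase $i$, with $\xi_i$ still undisclosed. For $s<s'\le n+1$,
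\[
g_{i,s'}(x)\le\ip{e_i}x/\sqrt n-(3s+2)\kappa<g_{i,s}(x).
\]
So only disclosed constraints attain the maximum, and the two runs coincide on $\mathcal E$.

\emph{Regret on $\mathcal E$.} Let $a_i\in[0,nD]$ be the sum of $\min\{D,[\ip{e_i}{x_t}]_+\}$ over phase $i$ of the simulated run. The first part of the loss contributes at least $\lambda(nD-a_i)$ in that phase.

Let $i\in E_j$ be closed. Before phase $i$ we have $|\ip{e_i}{x_t}|\le\kappa$. Summing from the start of phase $i$ to $T_j$ therefore gives
\[
\sum_t[-\ip{e_i}{x_t}]_+=\sum_t[\ip{e_i}{x_t}]_+-\sum_t\ip{e_i}{x_t}\ge a_i-\ip{e_i}{S_{T_j}}-T\kappa .
\]
Every $z\in\X$ has $\ip{e_i}z\le3(n+1)\sqrt n\,\kappa$ for closed $i$. Consequently,
\[
\sum_{\text{closed }i\in E_j}\ip{e_i}{S_{T_j}}\le\sqrt k\,\dist(S_{T_j},T_j\X)+o(1).
\]
This distance is at most $3W$ by Lemma~\ref{lem:notice}, and is zero for $j=J$. The total loss of $u$ is $\lambda nD\sum_i(1-\xi_i)$. Subtracting it, we obtain
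\[
\Reg_T(u)\ge\lambda\sum_iY_i-2(J-1)W-o(1),\qquad Y_i\triangleq\xi_i(nD-a_i)+(1-\xi_i)a_i\in[0,nD].
\]

\emph{Expectation.} Let $\chi_i$ be the indicator that no projection is requested during phase $i$ of the simulated run. Flipping $\xi_i$ does not change that run until $\xi_i$ is disclosed. Hence $(\chi_i,\chi_ia_i)$ is independent of $\xi_i$, and $\E Y_i\ge\E[\chi_iY_i]=\frac{nD}2\E\chi_i$. Since $\sum_i\chi_i\ge M-P\ge M/2$, we get
\[
\lambda\sum_i\E Y_i\ge\frac{\lambda nDM}4=\frac{nD\sqrt{MJ}}{12}.\qedhere
\]
\end{proof}

The second construction combines fresh directions with a penalty for mixing few vertices, and shrinks the set to the hull of the oracle's answers. These ideas are used by Aggarwal~\cite{Agg}, building on the sparsity bound of~\cite{Jaggi}. Our plays need not lie in that hull, so we bound the distance from sums over epochs to the \emph{linear span} of the answers.

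\begin{lemma}[Linear optimization]\label{lem:loo}
There is a random instance with convex losses and a point $u\in\X$ such that every admissible learner with at most $M^2$ linear optimizations has
\[
\E\,\Reg_T(u)\ge\frac{n\sqrt J}{2\sqrt5}-6(J-1)W-o(1).
\]
\end{lemma}
\begin{proof}
\emph{Instance.} Phase $i\ge1$ has hidden vectors $e_i,y_{i,1},\dots,y_{i,K}$. Put
\[
\bar e_i=M^{-1/2}\sum_{l\le i}e_l,\qquad v_{i,s}=\tfrac12(\bar e_i+y_{i,s}),\qquad\bar e_0=v_{0,s}=0 .
\]
Fix a polytope $\mathcal C$ with $\frac12\B\subseteq\mathcal C\subseteq\B$, and let $\omega=2/\sqrt K$. The points of \emph{level} $i\in\{0,\dots,M\}$ are $v_{i,s}+(M-i)\omega a$, where $s\le K$ and $a$ is a vertex of $\mathcal C$. Let $\X$ be the convex hull of all these points. It contains the origin, and lies in $\B$ for large $K$. The oracle returns the first maximizer in the order of the labels $(i,s,a)$.

Let $\Pi_i$ be the orthogonal projector onto the span of the hidden vectors of phases $1,\dots,i$. The loss in phase $i$ is $f_t(x)=\|\Pi_ix-\bar e_i/2\|$. The point $u=\frac1K\sum_sv_{M,s}\in\X$ has total loss $n/(2\sqrt K)=o(1)$.

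\emph{Simulated run.} Disclose the vectors of phase $i$ when it begins, and answer its queries using levels at most $i$. Consider a unit query $c$ in phase $i$, on $\mathcal E$. Averaging over $s$ gives $\max_s\ip c{v_{i,s}}\ge\frac12\ip c{\bar e_i}-\frac1{2\sqrt K}$. For $l>i$ we have $\ip c{v_{l,s}}\le\frac12\ip c{\bar e_i}+\frac12(\sqrt M+1)\kappa$. The term from $\mathcal C$ favors level $i$ over level $l$ by at least $\omega/2=1/\sqrt K$. For small $\kappa$, no level above $i$ contains a maximizer. A zero query is answered at level $0$. So the runs coincide on $\mathcal E$.

\emph{Reduction to a span.} Fix a run in $\mathcal E$, and let $\X'\subseteq\X$ be the convex hull of the origin and all answers. These answers are also valid for $\X'$, so the same run occurs on an instance with feasible set $\X'$. Applying Lemma~\ref{lem:notice} and \eqref{eq:ltc} to that instance gives $\dist(S_{T_j},T_j\X')\le3W$ and $S_T\in T\X'$.

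Let $\mathcal L$ be the span of those $v_{i,s}$ that appear in an answer. The projector $\Pi_M$ fixes $\mathcal L$, and every point of $\X'$ is within $M\omega$ of $\mathcal L$. Hence $\dist(\Pi_MS_{T_j},\mathcal L)\le3W+o(1)$ for $0<j<J$. This distance is $o(1)$ for $j=J$, and also for $j=0$ by the definition of $\mathcal E$.

On $\mathcal E$ we also have $f_t(x_t)\ge\|\Pi_Mx_t-\bar e_i/2\|-o(1)$ in phase $i$. The triangle inequality within each epoch now yields
\begin{equation}\label{eq:span}
\sum_tf_t(x_t)\ge\sum_{j=1}^Jd_j-6(J-1)W-o(1),\qquad d_j\triangleq\dist\Big(\frac n2\sum_{i\in E_j}\bar e_i,\ \mathcal L\Big).
\end{equation}

\emph{Distance to the span.} Fix $j$, and let $\sum_{i\ge1,s}\alpha_{i,s}v_{i,s}$ be the nearest point, with $\alpha_{i,s}=0$ unless $v_{i,s}$ appears in an answer. Put $\nu_i=\sum_s\alpha_{i,s}-n\mathbf 1\{i\in E_j\}$ and $\theta_l=\sum_{i\ge l}\nu_i$. Since $\nu_i=\theta_i-\theta_{i+1}$,
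\[
4d_j^2=\frac1M\sum_l\theta_l^2+\sum_{i,s}\alpha_{i,s}^2\ge\frac1{4M}\sum_i\nu_i^2+\sum_{i,s}\alpha_{i,s}^2 .
\]
Let $Q_j$ be the number of answers whose level is in $E_j$. By Cauchy--Schwarz,
\[
nk=\sum_{i\in E_j}\Big(\sum_s\alpha_{i,s}-\nu_i\Big)\le2d_j\sqrt{Q_j+4Mk}.
\]
The average of the $Q_j$ is at most $M^2/J=Mk$. By Jensen's inequality,
\[
\sum_jd_j\ge\frac{Jnk}{2\sqrt{5Mk}}=\frac{n\sqrt J}{2\sqrt5}.
\]
Substituting into \eqref{eq:span} finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:convex}]
On $\X=[-1,1]$, the losses $2\pm x$ with independent fair signs force expected regret $\Omega(\sqrt T)$, wherever the learner plays. This settles the case $P>T/4$.

Otherwise, Lemma~\ref{lem:proj} with $D=(2M)^{-1/2}$ and Lemma~\ref{lem:loo} show that the minimax regret is at least $n\sqrt J/17-6(J-1)W$ for either oracle. Let $J$ be the largest power of two not exceeding
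\[
\max\Big\{1,\ \min\Big\{M,\ \Big(\frac n{204W}\Big)^2\Big\}\Big\}.
\]
Then $6(J-1)W\le n\sqrt J/34$. The minimax regret is therefore at least
\[
\frac{n\sqrt J}{34}=\Omega\Big(n+\min\Big\{n\sqrt M,\frac{n^2}W\Big\}\Big).
\]
Since $n\ge T/(8P)$ and $M\ge2P$, this and the $\Omega(\sqrt T)$ bound give $\Omega(\Psi)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:strong}]
For the losses $\frac18(x-y_t)^2$ with $y_t\in\X=[-1,1]$, every deterministic real-valued predictor has worst-case regret $\Omega(\log T)$~\cite{TW}. By convexity, a randomized learner does no better than its mean. This settles the case $P>T/4$.

Otherwise, present the learner with $\frac12f_t+\frac\sigma2\|\cdot\|^2$, where $f_t$ is the loss of Lemma~\ref{lem:proj}. This function is $\sigma$-strongly convex, is $1$-Lipschitz on $2\B$, and carries the same information as $f_t$. The quadratic term is nonnegative for the learner and costs $u$ at most $\sigma TMD^2\le TMD^2/4$. Choose $D\sqrt M=n\sqrt J/(12T)\le1/12$. The minimax regret is then at least
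\[
\frac{nD\sqrt{MJ}}{24}-\frac{TMD^2}4-(J-1)W=\frac{n^2J}{576T}-(J-1)W .
\]
Taking $J=1$ gives $\Omega(T/P^2)$ for every $W$. If $W\le10^{-5}T/P^2$, then $W\le n^2/(1152T)$, and taking $J=M$ gives $\Omega(T/P)$.
\end{proof}

\subsection{Towards No Knowledge of the Horizon}

So far the learner knew an upper bound $T$ on the horizon. With round-dependent parameters, in the spirit of \cite{JHA}, it needs only the flag on the last round.

\begin{corollary}\label{cor:anytime}
Let $\beta\in(0,1)$ and $W=1$, and suppose no bound on $\tau$ is known. Condition \eqref{eq:ltc} can be guaranteed with regret $O(\tau^{\max\{\beta,1-\beta\}})$, using $O(\tau^{1-\beta/2})$ projections or $O(\tau^{2-\beta})$ linear optimizations. The constants depend only on $\beta$. For $\sigma>0$, it can be guaranteed with regret $O((1+\log\tau)/\sigma)$ and $\lceil\sqrt{512\tau/\sigma}\rceil$ projections.
\end{corollary}
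\begin{proof}
Take $V=1$, $B_b=\lceil(1+t_{b-1})^{\beta/2}\rceil$ and $\Gamma_t=32(1+t)^\beta$. Conditions \textbf{C1} and \textbf{C2} hold. Every $t\in I_b$ satisfies $t\le2(1+t_{b-1})$. So the last block ends by round $2\tau$, and the number of blocks is at most $1+\sum_{t\le\tau}(2/t)^{\beta/2}=O(\tau^{1-\beta/2})$.

By \eqref{eq:fw}, the accuracy $\epsilon_b=(1+t_{b-1})^{\beta/2-1}$ takes $O(\tau^{1-\beta/2})$ linear optimizations per block. It contributes
\[
\sum_b\epsilon_b\Gamma_{t_{b-1}}\le32\sum_bB_b(1+t_{b-1})^{\beta-1}\le64\sum_{t\le2\tau}t^{\beta-1}=O(\tau^\beta).
\]
The other terms of Lemma~\ref{lem:regret} are $O(\tau^\beta+\tau^{1-\beta})$, and settlement adds at most $3$.

For $\sigma>0$, use Table~\ref{tab:params} with $V=1$. Then $t_b\ge\sigma b^2/512$, and \eqref{eq:strongbound} applies.
\end{proof}

These are the exponents of \cite{JHA}, with the number of projections in place of the violation, which is now zero. By Theorem~\ref{thm:convex}, regret $O(T^\beta)$ with $W=1$ requires $P=\Omega(\min\{T^{1-\beta/2},T^{2-2\beta}\})$. The convex trade-off in Corollary~\ref{cor:anytime} is therefore optimal for all $\beta\in[1/2,2/3]$.

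\section{Examples}

We apply the upper bounds to the two test problems of \cite{JHA}. These are consequences of the theorems; we report no experiments.

\subsection{Doubly-Stochastic Matrices}

The $p\times p$ doubly-stochastic matrices have $R=\sqrt p$. Their description contains equalities, so $g\ge0$ everywhere and the constraints cannot be tightened.

Take $f_t(X)=\frac12\|Y_t-X\|_{\mathrm F}^2$ with arbitrary targets satisfying $\|Y_t\|_{\mathrm F}\le\sqrt p$. Then $G=3\sqrt p$, and we may use $\sigma=1/4$ after rescaling. With one round of notice, Corollary~\ref{cor:anytime} gives regret $O(p(1+\log\tau))$ and an exactly doubly-stochastic average, using at most $\lceil46\sqrt\tau\rceil$ projections. For general convex losses and $W\ge\sqrt T$, Theorem~\ref{thm:convex} gives regret $O(G\sqrt{pT})$ from at most $T$ assignment problems.

\subsection{Classification under an Elastic-Net Budget}

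For $\X=\{x:\|x\|_1+\frac12\|x\|^2\le\varrho\}$ the constraint is not affine, and we use the second form of \eqref{eq:ltc}. With logistic losses and $W\ge\sqrt T$, we obtain regret $O(RG\sqrt T)$ from $\lceil\sqrt T\rceil$ projections onto $\X$, and the averaged predictor meets the budget exactly. This is weaker than asking the average of the penalties to meet it.

\section{Discussion}

\paragraph{Is it harmless to aggregate the constraints?}
The analysis of \cite{JHA} controls $\sum_t\max_jg_j(x_t)$, whereas \eqref{eq:ltc} concerns $\max_j\sum_tg_j(x_t)$. For exact feasibility, the difference is as costly as an unknown horizon. The instances of Lemma~\ref{lem:proj} have $g\ge0$, so $\sum_tg(x_t)\le0$ forces every play into $\X$. All distances $\dist(S_{T_j},T_j\X)$ in that proof then vanish. Taking $J=M$ gives regret $\Omega(T/\sqrt P)$ even when the horizon is known.

\paragraph{What if no notice is ever given?}
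Without settlement, the debt algorithm still guarantees
\[
\sum_{s\le t}g_j(x_s)\le\ip{\nabla g_j}{\Delta_t}\le V\|\nabla g_j\|\qquad\text{for all $t$ and $j$.}
\]
At regret $O(\sqrt T)$, keeping the violation bounded by a constant at all times thus takes $O(T^{3/4})$ projections, while keeping it at zero takes $\Omega(T)$.

\paragraph{Which cases remain?}
Our lower bounds use nonsmooth losses and a dimension that grows with $T$. They make no claim about a particular polytope known to the learner. The value of notice remains open in fixed dimension, for linear losses, and for strongly convex losses with linear optimization. Lemma~\ref{lem:proj} relies on the losses being revealed over time, so it does not settle the offline projection complexity asked about in~\cite{TJNO}.

\end{document}
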